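# When convexity implies positivity in incomplete cooperative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only the singletons and the grand coalition have known values, and these are non-negative, then an incomplete cooperative game has a convex extension exactly when it has a positive one. We ask which other systems of known coalitions behave in this way. We call a system containing the grand coalition *blind* if every non-negative convex game agrees on it with a positive game.

We first prove that a blind system on $n$ players has at most $n(n+1)/2$ nonempty members, and that this bound is attained. The result extends to $k$-monotonic games, for which the sharp bound is the one in the Sauer–Shelah lemma.

We then determine all blind systems in two classes. The initial segments of a set of orders of the players form a blind system if and only if the orders form a peak-pit Condorcet domain. An intersection-closed system is blind if and only if it is a totally balanced hypergraph.

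Finally, for both classes we determine when positive and non-negative convex extensions always have the same lower game. For intersection-closed systems containing all singletons, we also determine when they always induce the same interval game.

## 1. Introduction and motivation

An incomplete cooperative game records the values of only some coalitions. The model goes back to Willson [21], and Masuya and Inuiguchi [15] studied the complete games that are compatible with the recorded values. Černý, Bok, Hartman and Hladík [6] concentrated on two assumptions about the complete game, convexity and positivity. Later, Černý and Grabisch [7] characterised both kinds of extendability when the known coalitions are those containing a fixed player. Černý [5] characterised positive extendability for intersection-closed systems.

Positivity is a much stronger assumption than convexity. Nevertheless, it was observed in [6] that for non-negative *minimal* incomplete games the two assumptions give the same condition for extendability and the same lower and upper games. This suggests a question which, to our knowledge, has not been asked.

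> *On which systems of known coalitions does every non-negative convex game agree with some positive game?*

We call such systems *blind*. The closest result that we know outside game theory is a lemma of Abo Khamis, Kolaitis, Ngo and Suciu [1] on polymatroids. In our terms, it implies that the system consisting of $\emptyset$, the grand coalition and all coalitions missing one player is blind.

### 1.1. Motivation

The question concerns what partial data can reveal. On a blind system, no data consistent with a non-negative convex game can refute positivity. If the lower games also coincide, then assuming positivity does not improve the guaranteed value of any coalition.

There is a computational reason as well. The extension problem for coverage functions, which are the duals of positive games, is NP-complete [4]. Positive extendability is decidable in polynomial time when the known coalitions have bounded size [6] or form an intersection-closed system [5]. By the work of Del Pia and Khajavirad [9], the same holds when their complements form a totally balanced hypergraph. Our analysis gives a further tractable class.

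### 1.2. Main results and structure of the paper

Throughout the paper, the value of the grand coalition is known.

- Section 2 fixes the notation and defines the *positivity rank* of a system. The blind systems are those of rank at most two.
- Section 3 deals with arbitrary systems. If a system cannot distinguish $k$-monotonic from $(k+1)$-monotonic games, then it cannot distinguish them from positive games (Theorem 1). Such a system has at most $\sum_{i=0}^k\binom ni$ members, and this is sharp (Theorems 2 and 3).
- Section 4 deals with games in which several marginal vectors are known. The system is then blind exactly when the underlying orders form a peak-pit domain (Theorem 4). In that case positive extendability is decidable in polynomial time (Theorem 5).
- Section 5 characterises the blind intersection-closed systems (Theorem 6). It also compares lower games in both classes (Theorems 6 and 7), and upper games for intersection-closed systems containing all singletons (Theorem 8).
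- Section 6 relates the results to interval games and states what remains open.

## 2. Preliminaries

### 2.1. Classical cooperative games

We refer to [12] for background. A *game* on $N=\{1,\dots,n\}$ is a function $w\colon 2^N\to\mathbb R$ with $w(\emptyset)=0$. We write $i$ for $\{i\}$.

For nonempty $T$, the *unanimity game* $u_T$ has value $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $w=\sum_{T\ne\emptyset}d_w(T)u_T$, whose coefficients are the *dividends*. A game is *positive* if all its dividends are non-negative. It is *convex* if $w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T$. We denote the positive games by $P^n$ and the non-negative convex games by $C^n_+$.

For disjoint coalitions $R\neq\emptyset$ and $S$, put
$$\Delta_Rw(S):=\sum_{Q\subseteq R}(-1)^{|R\setminus Q|}w(S\cup Q)=\sum_{R\subseteq T\subseteq R\cup S}d_w(T).\tag{1}$$

**Definition 1.** A game $w$ is *$k$-monotonic* if $\Delta_Rw(S)\ge0$ for all disjoint $R,S$ with $1\le|R|\le k$. The set of these games is denoted by $M^n_k$.

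Thus $M^n_1$ consists of the monotonic games, $M^n_2=C^n_+$, and $M^n_k=P^n$ for $k\ge n$. We use the following games to separate these classes. For $|T|\ge2$, let
$$w_T:=\sum_{i\in T}u_{T\setminus i}-u_T .$$
The value $w_T(S)$ is $|T|-1$ if $T\subseteq S$, is $1$ if $|T\setminus S|=1$, and is $0$ otherwise.

**Lemma 1.** *The game $w_T$ is $(|T|-1)$-monotonic.*

*Proof.* The only negative dividend is $d_{w_T}(T)=-1$. If it occurs in (1) with $|R|<|T|$, then so does $d_{w_T}(T\setminus i)=1$ for any $i\in T\setminus R$. ∎

### 2.2. Incomplete cooperative games

A *system* is a family $\mathcal K\subseteq2^N$ with $\emptyset,N\in\mathcal K$. Its members are the *known* coalitions. An *incomplete game* $(N,\mathcal K,v)$ is given by a function $v\colon\mathcal K\to\mathbb R$ with $v(\emptyset)=0$.

For a class $C$ of games, $C(v)$ is the set of games in $C$ that agree with $v$ on $\mathcal K$, called the *$C$-extensions*. The incomplete game is *$C$-extendable* if $C(v)\ne\emptyset$. The set of all $C$-extendable incomplete games on $\mathcal K$ is denoted by $C(\mathcal K)$.

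The sets $P^n(v)\subseteq C^n_+(v)$ are polytopes, because all values lie between $0$ and $v(N)$. The pointwise minimum and maximum of a nonempty set of extensions are its *lower* and *upper game*. If the singletons have known non-negative values, then $C^n_+(v)$ is the set of all convex extensions.

**Definition 2.** The *positivity rank* $r(\mathcal K)$ is the least $k\ge1$ such that $M^n_k(\mathcal K)=P^n(\mathcal K)$. The system is *blind* if $r(\mathcal K)\le2$.

A subsystem of a blind system is blind. We say that $\mathcal K$ *shatters* a coalition $X$ if every subset of $X$ has the form $K\cap X$ with $K\in\mathcal K$.

## 3. Arbitrary systems of known coalitions

The sets $M^n_k(\mathcal K)$ decrease with $k$. In Subsection 3.1 we show that they decrease strictly until they reach $P^n(\mathcal K)$. In Subsection 3.2 we bound the size of a system in terms of its rank.

### 3.1. The hierarchy of extendable games

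The proof splits an extension according to one player. The idea is familiar from lift-and-project methods [19].

**Theorem 1.** *Let $\mathcal K$ be a system and $k\ge1$. If $M^n_k(\mathcal K)=M^n_{k+1}(\mathcal K)$, then $M^n_k(\mathcal K)=P^n(\mathcal K)$.*

*Proof.* The set $M^n_k(\mathcal K)$ is a polyhedral cone in the non-negative orthant, so it is generated by its extreme rays. Let $v$ span one of them, and choose $w\in M^n_{k+1}(v)$.

For a player $i$, put $w_i'(S):=w(S\setminus i)$ and $w_i'':=w-w_i'$. The game $w_i''$ keeps the dividends of the coalitions containing $i$, and $w_i'$ keeps the others. By (1), the number $\Delta_Rw_i'(S)$ is $0$ if $i\in R$ and is $\Delta_Rw(S\setminus i)$ otherwise. Similarly,
$$\Delta_Rw_i''(S)=\begin{cases}\Delta_Rw(S),&\text{if } i\in R,\\ \Delta_{R\cup i}\,w(S\setminus i),&\text{if } i\in S,\\ 0,&\text{otherwise.}\end{cases}$$
Hence both games are $k$-monotonic. By extremality, $w_i''$ agrees on $\mathcal K$ with $\alpha_iv$ for some $\alpha_i\ge0$.

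Let $T:=\{i\mid\alpha_i>0\}$. If $i\in T$, then $v$ vanishes on every known coalition that does not contain $i$. If $i\notin T$, then $w_i''(N)=0$, so $w_i''=0$ by monotonicity. Therefore $w(S)=w(S\cap T)$ for all $S$, and $T\neq\emptyset$ because $v\ne0$. It follows that $v$ agrees on $\mathcal K$ with the positive game $v(N)u_T$. ∎

In particular, every system that is not blind carries a non-negative convex incomplete game without a $3$-monotonic extension.

### 3.2. The number of known values

**Theorem 2.** *Let $\mathcal K$ be a system with $r(\mathcal K)\le k$. Then every incomplete game on $\mathcal K$ is the restriction of a linear combination of the games $u_R$ with $1\le|R|\le k$. Consequently,*
$$|\mathcal K|\le\sum_{i=0}^k\binom ni .$$
*In particular, a blind system has at most $n(n+1)/2$ nonempty members.*

*Proof.* Suppose that these games do not span. Then there is a nonzero linear functional $\varphi(w)=\sum_{\emptyset\ne K\in\mathcal K}y_Kw(K)$ with $\varphi(u_R)=0$ for $1\le|R|\le k$.

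Let $\operatorname{cl}(T)$ be the intersection of all known coalitions containing $T$, and call $T$ *closed* if $\operatorname{cl}(T)=T$. The games $u_T$ and $u_{\operatorname{cl}(T)}$ agree on $\mathcal K$. Since the unanimity games form a basis, there is a nonempty closed $D$ with $\varphi(u_D)\ne0$. Choose $D$ inclusion-minimal, and scale $\varphi$ so that $\varphi(u_D)=1$. The closure of a subset of $D$ lies in $D$, so minimality gives
$$\varphi(u_T)\in\{0,1\}\quad\text{for all }\emptyset\ne T\subseteq D.\tag{2}$$

Choose an inclusion-minimal nonempty $X\subseteq D$ with $\varphi(u_X)=1$. Then $|X|>k$, so $w_X$ is $k$-monotonic by Lemma 1. By (2) and the choice of $X$, we have $\varphi(w_X)=-1$.

By assumption, a positive game $p$ agrees with $w_X$ on $\mathcal K$. Every known $K\supseteq D$ satisfies
$$p(K)=w_X(K)=w_X(N)=p(N),$$
so it contains every coalition $T$ with $d_p(T)>0$. Since $D$ is closed, all these coalitions lie in $D$. Now (2) gives $\varphi(p)\ge0$, which contradicts $\varphi(p)=\varphi(w_X)=-1$. ∎

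The assumption $N\in\mathcal K$ is essential. If the nonempty known coalitions form an antichain, then any non-negative $v$ has the positive extension $\sum_{K\neq\emptyset} v(K)u_K$, and the antichain may be exponentially large.

The bound is that of the Sauer–Shelah lemma [17, 18]. However, Theorem 2 does not follow from that lemma, as the next example shows.

**Example 1.** *(A system of rank one can shatter a large coalition)* Take any set $X$ of players. Add a player $z$ and one player $z_Q$ for each $Q\subseteq X$. Let the known coalitions be $\emptyset$, $N$ and all $K_Q:=N\setminus(Q\cup z_Q)$. This system shatters $X$.

Let $v$ be the restriction of a monotonic game, and let $0<t\le v(N)$. The indicator of $\{K\in\mathcal K\mid v(K)\ge t\}$ is the restriction of $u_T$, where $T=z\cup\{z_Q\mid v(K_Q)<t\}$. Since $v$ is a non-negative combination of these indicators, the rank is one.

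To attain the bound, we regroup dividends in a way known from the study of the $k$-additive core [13].

**Theorem 3.** *For all $1\le k\le n$, there is a system $\mathcal K$ with $r(\mathcal K)\le k$ and $|\mathcal K|=\sum_{i=0}^k\binom ni$.*

*Proof.* Let $\operatorname{top}(T)$ consist of the $k$ largest members of $T$, or of all of them if $|T|\le k$. Put $K_R:=R$ if $|R|<k$, and $K_R:=R\cup\{1,\dots,\min R\}$ if $|R|=k$. Then $\operatorname{top}(T)=R$ if and only if $R\subseteq T\subseteq K_R$. In particular, the sets $K_R$ with $|R|\le k$ are distinct. They include $\emptyset$ and $N$, so they form a system $\mathcal K$ of the required size.

We claim that $\operatorname{top}(T)\subseteq K_R$ implies $T\subseteq K_R$. This is trivial if $|T|\le k$. Otherwise $|R|=k$, and only $k-1$ members of $K_R$ exceed $\min R$. Hence $\min\operatorname{top}(T)\le\min R$, and the claim follows.

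Thus any $w\in M^n_k$ agrees on $\mathcal K$ with $p:=\sum_{T\ne\emptyset}d_w(T)u_{\operatorname{top}(T)}$. By (1), we have $d_p(R)=\Delta_Rw(K_R\setminus R)\ge0$ for $1\le|R|\le k$. All other dividends of $p$ are zero, so $p$ is positive. ∎

## 4. Games with known marginal vectors

Let $\pi$ be a linear order of the players, and let $S$ be the set of players preceding $i$ in it. The *marginal vector* $m^\pi(w)$ has the entries
$$m_i^\pi(w):=w(S\cup i)-w(S)=\sum_{T:\ i\text{ is }\pi\text{-last in }T}d_w(T).\tag{3}$$
For a nonempty set $\Pi$ of orders, let $\mathcal K(\Pi)$ be the system of their initial segments. Two games agree on $\mathcal K(\Pi)$ exactly when they have the same marginal vectors for all $\pi\in\Pi$. The systems $\mathcal K(\Pi)$ are the unions of maximal chains of $2^N$. They include all antimatroids and convex geometries that contain $\emptyset$ and $N$.

The answer for these systems is a notion from voting theory [8].

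**Definition 3.** A set $\Pi$ of orders is *peak-pit* if every triple $X$ of players has a member who never comes first in $X$, or a member who never comes last in $X$.

A player $x$ comes first in $X$ in some order exactly when $K\cap X=\{x\}$ for some $K\in\mathcal K(\Pi)$. The player comes last in some order exactly when $K\cap X=X\setminus x$ for some such $K$. Hence *$\Pi$ is peak-pit if and only if $\mathcal K(\Pi)$ shatters no triple.*

**Theorem 4.** *For a nonempty set $\Pi$ of orders, the following are equivalent:*

1. *$\mathcal K(\Pi)$ is blind;*
2. *for every triple $X$, the game $w_X$ agrees on $\mathcal K(\Pi)$ with a positive game;*
3. *$\Pi$ is peak-pit.*

Lemma 1 shows that 1 implies 2. We prove the other two implications in the next two subsections.

### 4.1. The obstruction on three players

**Lemma 2.** *Let $X$ be a triple, each member of which comes last in $X$ in some order of $\Pi$. Suppose that a positive game $p$ agrees with $w_X$ on $\mathcal K(\Pi)$. Then exactly one $x\in X$ never comes first in $X$, and $p\big(x\cup(N\setminus X)\big)\ge1$.*

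*Proof.* Put $Y:=N\setminus X$. The marginal vectors of $w_X$ vanish on $Y$. By (3), if $d_p(T)>0$ and $\pi\in\Pi$, then the $\pi$-last member of $T$ lies in $X$. So if $K$ is an initial segment of $\pi$ and $T\subseteq K\cup Y$, then $T\subseteq K$. This gives
$$p(K\cup Y)=p(K)=w_X(K)\quad\text{for all }K\in\mathcal K(\Pi).\tag{4}$$
In particular, $p(Y)=0$, $p(N)=2$, and $p(Q\cup Y)=1$ for each of the three pairs $Q\subseteq X$. Therefore
$$0\le\Delta_Xp(Y)=2-3+\sum_{x\in X}p(x\cup Y).$$
By (4), we have $p(x\cup Y)=0$ whenever $x$ comes first in $X$ in some order. Hence some member never comes first. There is only one such member, since otherwise the third would always come first and never last. The inequality follows. ∎

Lemma 2 shows that 2 implies 3 in Theorem 4.

### 4.2. Construction of a positive extension

Two orders are *adjacent* if they differ by a swap of two consecutive players. A set of orders is *connected* if its adjacency graph is connected. The existence statement in the following lemma is due to Li [14]. The appendix gives a short proof, which also yields the running time.

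**Lemma 3.** *Every peak-pit set $\Pi$ is contained in a connected peak-pit set. Such a set can be found in time polynomial in $n$ and $|\Pi|$.*

In Lemmas 4–6, the set $\Pi$ is connected and peak-pit. A pair of players is *free* if both of its relative orders occur in $\Pi$. By connectedness, every free pair is swapped between some two adjacent orders of $\Pi$.

**Definition 4.** Let $b\in\mathbb R^N$, and let $c_{ij}=c_{ji}\ge0$ be numbers that vanish unless $\{i,j\}$ is free. The pair $(b,c)$ is *admissible* if
$$\mu_i^\pi:=b_i-\sum_{j>_\pi i}c_{ij}\ \ge0\quad\text{for all }i\in N\text{ and }\pi\in\Pi.$$

**Lemma 4.** *For every $w\in C^n_+$, there is an admissible pair with $\mu^\pi=m^\pi(w)$ for all $\pi\in\Pi$.*

*Proof.* Let two adjacent orders of $\Pi$ differ by a swap of $i$ and $j$, and let $S$ be the set of players preceding both. Then $S\cup Q$ is known for all $Q\subseteq\{i,j\}$. If another swap of $i$ and $j$ gave a set $S'\ne S$, then $\{i,j,l\}$ would be shattered for any $l$ in the symmetric difference of $S$ and $S'$. Hence $S$ depends only on $\{i,j\}$, and we may put $c_{ij}:=\Delta_{\{i,j\}}w(S)\ge0$. For pairs that are not free, put $c_{ij}:=0$.

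When $i$ moves behind $j$ in such a swap, the marginal contribution of $i$ rises by $c_{ij}$ and that of $j$ falls by $c_{ij}$. The other contributions do not change. So for each player $i$, the number $m_i^\pi(w)+\sum_{j>_\pi i}c_{ij}$ is the same for adjacent orders. By connectedness, it is a constant $b_i$. The pair $(b,c)$ is admissible because $w$ is monotonic. ∎

Lemma 4 represents $w$ on $\mathcal K(\Pi)$ by a game with dividends on singletons and pairs only. However, the dividends of the singletons may be negative. For example, if $n=3$ and player $1$ never comes first, then $u_N$ agrees with $u_{\{1,2\}}+u_{\{1,3\}}-u_{\{1\}}$.

We remove the negative dividends by assembling pairs into trees on which every order of $\Pi$ is single-peaked, in the sense of Demange [10]. The next lemma provides the neighbourhood of one node of such a tree.

**Lemma 5.** *Let $(b,c)$ be admissible and let $c_{ij}>0$. There is a set $J(i,j)\subseteq\{l\mid c_{il}>0\}$ containing $j$ such that, for every $\pi\in\Pi$:*

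1. *at most one member of $J(i,j)$ comes after $i$;*
2. *exactly one member does so if $\mu_i^\pi=0$.*

*Proof.* For each $l$ with $c_{il}>0$, let $\Pi_l:=\{\pi\in\Pi\mid l>_\pi i\}$. These sets are nonempty. For distinct $l,l'$, at least one of
$$\Pi_l\cap\Pi_{l'},\qquad\Pi_l\setminus\Pi_{l'},\qquad\Pi_{l'}\setminus\Pi_l,\qquad\Pi\setminus(\Pi_l\cup\Pi_{l'})\tag{5}$$
is empty. Otherwise, the initial segments ending just before $i$ and at $i$ would shatter $\{i,l,l'\}$.

Consider the sets $\Pi_l$ that are disjoint from $\Pi_j$. For any two of them, the last set in (5) contains $\Pi_j$, so they are nested or disjoint. Let $J(i,j)$ consist of $j$ and one index for each inclusion-maximal set among them. The sets indexed by $J(i,j)$ are pairwise disjoint, which proves the first property.

Now let $\mu_i^\tau=0$ and $\tau\in\Pi\setminus\Pi_j$. Choose adjacent orders $\pi\in\Pi_j$ and $\pi'\in\Pi\setminus\Pi_j$, which differ by the swap of $i$ and $j$. Then
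$$\mu_i^{\pi'}=\mu_i^\pi+c_{ij}>0=\mu_i^\tau .$$
Hence some $l$ with $c_{il}>0$ satisfies $\tau\in\Pi_l$ and $\pi'\notin\Pi_l$. We have $l\ne j$, so also $\pi\notin\Pi_l$.

For the pair $j,l$, the orders $\pi$, $\tau$ and $\pi'$ lie in the last three sets of (5). Thus $\Pi_j\cap\Pi_l=\emptyset$. Consequently, $\tau$ belongs to one of the chosen maximal sets, which proves the second property. ∎

**Lemma 6.** *For every admissible pair, there is a positive game $p$ with $m^\pi(p)=\mu^\pi$ for all $\pi\in\Pi$.*

*Proof.* We use induction on the number of nonzero terms among all $c_{ij}$ and $\mu_i^\pi$. If $c=0$, then $b\ge0$, and we take $p:=\sum_ib_iu_{\{i\}}$.

Otherwise, we grow a tree whose nodes are labelled by players, allowing labels to repeat. Start with two adjacent nodes whose labels $i_0,j_0$ satisfy $c_{i_0j_0}>0$, and regard each as the parent of the other. A node labelled $i$ whose parent is labelled $j$ receives one child labelled $l$ for each $l\in J(i,j)\setminus j$. Its neighbours then carry the labels in $J(i,j)$, each exactly once.

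Fix $\pi\in\Pi$, and direct every edge towards the label that comes later in $\pi$. By Lemma 5, every node has at most one outgoing edge. So every path consists of at most two directed paths, and each of these has fewer than $n$ edges. The degrees are bounded too, so the tree is finite.

Let $T$ be the set of labels. The tree has one more node than it has edges, so it has exactly one sink. Any node carrying the $\pi$-last member of $T$ is a sink, so this player is the label of the sink.

Let $b_i'$ be the number of nodes labelled $i$, and let $c_{ij}'$ be the number of edges with end labels $i$ and $j$. These numbers and $T$ do not depend on $\pi$. Counting the sinks labelled $i$ gives
$$b_i'-\sum_{j>_\pi i}c_{ij}'=m_i^\pi(u_T)\quad\text{for all }i\in N\text{ and }\pi\in\Pi.\tag{6}$$
If $\mu_i^\pi=0$, then no node labelled $i$ is a sink by Lemma 5, so both sides of (6) vanish. Also, $c_{ij}'=0$ whenever $c_{ij}=0$.

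Therefore $(b-\varepsilon b',\,c-\varepsilon c')$ is admissible for small $\varepsilon>0$. Since $c'\ne0$, there is a largest such $\varepsilon$. For this value, all zero terms remain zero and at least one further term becomes zero. The induction hypothesis gives a positive game $p'$ for the new pair. By (6), the game $p:=p'+\varepsilon u_T$ has the required marginal vectors. ∎

*Proof of Theorem 4.* It remains to show that 3 implies 1. By Lemma 3, we may enlarge $\Pi$ to a connected peak-pit set. Lemmas 4 and 6 show that the enlarged system is blind, and so is its subsystem $\mathcal K(\Pi)$. ∎

The theorem has no analogue for shattered sets of the next size.

**Example 2.** *(A system that shatters no four players can have rank $n$)* Let $n\ge3$. Let $\Pi$ consist of the orders that list all but two players increasingly and then the remaining two. For $i_1<i_2<i_3<i_4$, no initial segment contains $i_4$ and misses the other three. So no four players are shattered.

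All coalitions of size at least $n-2$ are known. A positive game that agrees with $w_N$ on them has zero dividends on all coalitions of size at most $n-2$, and dividend $1$ on each $N\setminus i$. Its value on $N$ is then at least $n$, whereas $w_N(N)=n-1$. By Lemma 1, the rank is $n$.

### 4.3. Deciding extendability

**Theorem 5.** *Given a list of orders forming a peak-pit set $\Pi$ and a rational incomplete game $v$ on $\mathcal K(\Pi)$, one can decide in polynomial time whether $v$ is $P^n$-extendable, or equivalently $C^n_+$-extendable.*

*Proof.* Compute a connected peak-pit set $\Pi'\supseteq\Pi$ by Lemma 3. By Lemmas 4 and 6, either kind of extension exists if and only if some pair $(b,c)$ is admissible for $\Pi'$ and satisfies $\mu^\pi=m^\pi(v)$ for all $\pi\in\Pi$. This is a system of $O(n^2+n|\Pi'|)$ linear constraints in $O(n^2)$ variables. ∎

## 5. Lower and upper games

For minimal incomplete games, the agreement observed in [6] goes beyond extendability. We now study this stronger phenomenon.

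**Definition 5.** A system $\mathcal K$ has *common lower games* if it is blind and, for every $v\in C^n_+(\mathcal K)$, the sets $P^n(v)$ and $C^n_+(v)$ have the same lower game. *Common upper games* are defined analogously.

### 5.1. Intersection-closed systems

For an incomplete game on an intersection-closed system, define numbers $\delta_v(K)$ recursively by
$$v(K)=\sum_{L\in\mathcal K,\ L\subseteq K}\delta_v(L),\qquad\text{and put}\qquad p_v:=\sum_{\emptyset\ne K\in\mathcal K}\delta_v(K)u_K .$$
The game $p_v$ agrees with $v$ on $\mathcal K$. Černý [5] showed that $v$ is $P^n$-extendable exactly when $p_v$ is positive.

**Definition 6.** A *special cycle* of length $\ell\ge3$ consists of distinct players $x_1,\dots,x_\ell$ and known coalitions $K_1,\dots,K_\ell$ such that
$$K_t\cap\{x_1,\dots,x_\ell\}=\{x_t,x_{t+1}\}$$
for all $t$, with indices taken modulo $\ell$. A system is *totally balanced* if it has no special cycle.

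This is the usual notion for hypergraphs, also called $\beta$-acyclicity. For totally balanced systems, the bound $n(n+1)/2$ of Theorem 2 is classical [2]. We need the following form of the running intersection property.

**Lemma 7** ([3, 11])**.** *Any $s\ge2$ distinct nonempty members of a totally balanced system can be numbered $A_1,\dots,A_s$ so that $A_s\cap(A_1\cup\dots\cup A_{s-1})\subseteq A_1$.*

**Theorem 6.** *For an intersection-closed system $\mathcal K$, the following are equivalent:*

1. *$\mathcal K$ is blind;*
2. *$\mathcal K$ is totally balanced;*
3. *$\mathcal K$ has common lower games.*

*In this case, for every $v\in C^n_+(\mathcal K)$, the game $p_v$ is positive and is the lower game of both $P^n(v)$ and $C^n_+(v)$.*

*Proof.* Statement 3 implies 1 by definition.

Suppose that $\mathcal K$ has a special cycle on $X=\{x_1,\dots,x_\ell\}$. The game $w(S):=\max(0,|S\cap X|-1)$ is non-negative and convex. It has value $1$ on every $K_t$, and value $0$ on the known coalitions $K_s\cap K_t$ with $s\ne t$. If a positive game $p$ agrees with $w$ on $\mathcal K$, then no coalition with a positive dividend lies in two of the $K_t$. Hence $p(N)\ge\ell>w(N)$, a contradiction. So 1 implies 2.

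Now let $\mathcal K$ be totally balanced, and let $w\in C^n_+(v)$. We claim that
$$\sum_{K\in\mathcal D}\delta_v(K)\le w\Big(\bigcup\mathcal D\Big)\tag{7}$$
for every nonempty $\mathcal D\subseteq\mathcal K$ that is closed under taking known subsets. We use induction on the number $s$ of maximal members of $\mathcal D$. For $s=1$, equality holds.

For $s\ge2$, number the maximal members as in Lemma 7. Put $U:=A_1\cup\dots\cup A_{s-1}$. The coalition $A_s\cap U=A_s\cap A_1$ is known. Its known subsets are exactly the known coalitions that lie both in $A_s$ and in an earlier $A_t$. The induction hypothesis and convexity give
$$\sum_{K\in\mathcal D}\delta_v(K)\le w(U)+w(A_s)-w(A_s\cap U)\le w(U\cup A_s),$$
which proves (7).

Apply (7) to the known proper subsets of a nonempty $K\in\mathcal K$. By monotonicity, $v(K)-\delta_v(K)\le w(K)=v(K)$, so $p_v$ is positive. Next, apply (7) to the known subsets of an arbitrary coalition $S$. This gives $p_v(S)\le w(S)$. Thus $p_v$ belongs to $P^n(v)$ and lies below every member of $C^n_+(v)$, which proves 3 and the last statement. ∎

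For instance, let $\mathcal K\setminus\{N\}$ be closed under taking subsets, as in [6, Section 4.2]. Then $\mathcal K$ is blind exactly when all known coalitions other than $N$ have at most two members and the known pairs form a forest.

### 5.2. Known marginal vectors

For known marginal vectors, having common lower games is stronger than being blind. The condition that appears defines *Arrow's single-peaked domains*. The structure used in the proof, in which every closed set has at most two removable players, is related to the description of these domains by vines [20].

**Theorem 7.** *For a nonempty set $\Pi$ of orders, the system $\mathcal K(\Pi)$ has common lower games if and only if every triple has a member who never comes last in it.*

*Proof.* Suppose that every member of a triple $X$ comes last in some order, and let $v$ be the restriction of $w_X$. If $v$ has no positive extension, then the system is not blind. Otherwise, Lemma 2 gives a player $x\in X$ such that every positive extension has value at least $1$ on $x\cup(N\setminus X)$. The convex extension $w_X$ has value $0$ there, so the lower games differ.

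Conversely, assume the condition. Let $\mathcal L$ be the system of all intersections of members of $\mathcal K(\Pi)$. For a nonempty $D\in\mathcal L$, let $X_D$ be the set of players who come last in $D$ in some order of $\Pi$. The condition gives $1\le|X_D|\le2$. We need two facts.

- For $x\in X_D$, the set $D\setminus x$ is the intersection of $D$ with an initial segment. Hence $D\setminus Q\in\mathcal L$ for all $Q\subseteq X_D$.
- If $L\in\mathcal L$ and $L\subsetneq D$, then some initial segment contains $L$ but not $D$. It misses the last member of $D$ in the corresponding order. Hence $X_D\not\subseteq L$.

Let $w\in C^n_+$, and let $v$ be its restriction to $\mathcal L$. By (1) and these two facts,
$$\delta_v(D)=\Delta_{X_D}p_v(D\setminus X_D)=\Delta_{X_D}w(D\setminus X_D)\ge0 .$$
So $\mathcal L$ is blind, and Theorem 6 gives $p_v\le w$. Thus every $w\in C^n_+$ lies above a positive game that agrees with it on $\mathcal K(\Pi)$. This proves the theorem. ∎

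### 5.3. Upper games

Two coalitions *overlap* if they intersect and neither contains the other. A system is *laminar* if no two of its members overlap.

**Theorem 8.** *Every laminar system has common lower and upper games. Conversely, an intersection-closed system that contains all singletons and has common upper games is laminar.*

*Proof.* Let $\mathcal K$ be laminar, and fix a coalition $S$. The system $\mathcal K_S:=\mathcal K\cup\{K\cap S\mid K\in\mathcal K\}$ is intersection-closed and contains $S$.

Suppose that $\mathcal K_S$ has a special cycle. Two consecutive coalitions of the cycle overlap, so they do not both belong to $\mathcal K$, and one of them lies in $S$. Hence all players of the cycle belong to $S$. Replacing each coalition $K\cap S$ of the cycle by $K$ gives a special cycle in $\mathcal K$, which contradicts laminarity.

By Theorem 6, the system $\mathcal K_S$ is blind. So every value attained on $S$ by a $C^n_+$-extension of a game on $\mathcal K$ is also attained by a positive extension. This proves the first statement.

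Conversely, let $A,B\in\mathcal K$ overlap. Choose $x\in A\setminus B$, $y\in B\setminus A$ and $z\in A\cap B$, and let $v$ be the restriction of $w_{\{x,y,z\}}$. This convex extension has value $1$ on $\{x,y\}$.

Suppose that a positive extension $p$ satisfies $p(\{x,y\})\ge1$. We also have $p(A)=p(B)=1$. The pairwise intersections of $A$, $B$ and $\{x,y\}$ are known and have value $0$. Hence $p(N)\ge3>2=v(N)$, a contradiction. So either there is no positive extension, or the upper games differ on $\{x,y\}$. ∎

## 6. Conclusion

In [6], a set of extensions is enclosed in the cooperative interval game formed by its lower and upper games. For non-negative minimal incomplete games, convexity and positivity induce the same interval game. Theorem 8 shows how far this extends: among intersection-closed systems containing all singletons, it holds for all non-negative convex data exactly when the system is laminar. In that class, the lower ends of the intervals agree on the larger family of totally balanced systems.

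Two questions remain open. The first is a structural description of all blind systems. Theorem 2 gives their exact maximum size, but Theorems 4 and 6 classify them only within two classes, and Example 1 shows that shattering is not an obstruction in general. The second is the counterpart of Theorem 7 for upper games.

## Appendix A. Omitted proofs

*Proof of Lemma 3.* We use the closure of Condorcet domains under majorities, which is standard [16].

The six orders of a triple form a hexagon under adjacency. Two adjacent orders share either their first or their last player. Call a path on four vertices of the hexagon an *arc*. Then $\Pi$ is peak-pit exactly when its restriction to every triple lies in an arc. Along an arc, each of the three pairs is swapped once. Hence the pairwise majority of three orders on an arc is the middle one of them.

Let $I(\pi,\sigma)$ be the set of pairs on which $\pi$ and $\sigma$ disagree. Say that $\rho$ lies *between* $\pi$ and $\sigma$ if $I(\pi,\rho)\subseteq I(\pi,\sigma)$. In that case,
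$$|I(\pi,\rho)|+|I(\rho,\sigma)|=|I(\pi,\sigma)|.$$

We claim that if $\pi,\sigma\in\Pi$ and $|I(\pi,\sigma)|\ge2$, then some $\rho\notin\{\pi,\sigma\}$ between them makes $\Pi\cup\{\rho\}$ peak-pit.

For $\tau\in\Pi$, let $\rho_\tau$ be the pairwise majority of $\pi$, $\sigma$ and $\tau$. On every triple it coincides with one of these three orders. So it is a linear order, and $\Pi\cup\{\rho_\tau\}$ is peak-pit. It lies between $\pi$ and $\sigma$, and it agrees with $\tau$ on $I(\pi,\sigma)$. If $\rho_\tau\notin\{\pi,\sigma\}$ for some $\tau$, the claim holds.

Otherwise, every $\tau\in\Pi$ agrees on the whole of $I(\pi,\sigma)$ with $\pi$ or with $\sigma$. Obtain $\rho$ from $\pi$ by swapping two consecutive players that form a pair in $I(\pi,\sigma)$. Consider any triple $X$.

- If $\pi$ and $\sigma$ are opposite on $X$, then they are the only restrictions of $\Pi$ to $X$. Two opposite vertices of the hexagon and any third vertex lie in an arc.
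- Otherwise, their restrictions are joined by a unique shortest path. This path contains the restriction of $\rho$, and it lies in every arc that contains its ends.

This proves the claim.

Finally, fix $\pi_0\in\Pi$. For each other original order $\sigma$, start with the sequence $\pi_0,\sigma$. While two consecutive terms are not adjacent, insert an order between them by the claim and add it to $\Pi$. The sum of the numbers $|I(\cdot,\cdot)|$ over consecutive terms does not change, so fewer than $\binom n2$ insertions are made for each $\sigma$. Each insertion takes polynomial time, and the resulting set is connected and peak-pit. ∎
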